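\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\Rem}{\mathsf{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\CI}{\mathsf{CI}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nat}{\mathrm{nat}}
\DeclareMathOperator{\dist}{dist}

\title{Exact limits of honest inference for interventional effects
  with time-varying mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
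\maketitle

\begin{abstract}
Interventional (in)direct effects are used in place of natural effects
because they remain identified under intermediate confounding. We ask
how much of this advantage survives when confidence intervals must be
honest, that is, valid over the whole non-parametric model. We study
the most favorable case, in which treatments and mediators are
sequentially randomized with known probabilities. At every data
distribution we determine the smallest interval to which an honest
confidence interval can converge, and we construct one that converges
to it. The limit is in general not a point. If the first mediator is
continuous and no covariate precedes it, or if the mediator draw is
conditional on a continuous vector of all baseline covariates, then an
interval is honest for the interventional mean if and only if it is
honest for the unidentified natural mean, at every sample size. Honest
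intervals for the interventional overall and indirect effects then
cover the average treatment effect and respect the sharp mediational
null. For mediators with $J$ categories, the limit passes through a
nested sequence of intervals, changing when $n^2$ crosses a power of
$J$. In an example solved in closed form, the limit for the identified
interventional indirect effect is $9/8$ times as wide as the sharp
bounds on the natural indirect effect.
\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of a treatment is
transmitted by an intermediate variable. The natural direct and
indirect effects of \citet{RG92} and \citet{Pearl01} formalize this
question, but they are not identified when treatment affects a
confounder of the mediator and the outcome \citep{Avin05}. Such
confounders are to be expected whenever the mediator is measured
repeatedly.

Two responses are common. The first keeps the natural effects and
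reports bounds \citep{RR10,TP14,Miles15,LB26}. The second replaces the
individual's counterfactual mediator by a random draw from its
distribution, which gives the point identified \textit{interventional}
effects \citep{VVR14,Diaz21}. \citet{VT17} extended these effects to
longitudinal studies by drawing the entire mediator trajectory.
\citet{DWR22} identified them in a general longitudinal data structure
and developed an efficient, sequentially doubly robust estimator, which
\citet{Gilbert24} extended to modified treatment policies.
\citet{DWR22} close with three limitations. Their mediator must take few
values, a restriction that they suspect is fundamental. The effects do
not add up to the average treatment effect. Finally, the indirect effect
need not vanish when no individual has an indirect effect \citep[see
also][]{Miles23,Yu24}. The analyst thus appears to choose between an
interval for the parameter of interest and a point for a substitute.

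This description presumes that identification leads to short confidence
intervals. \citet{RR97} showed that it need not, even for the average
treatment effect, but also that the difficulty disappears when the
assignment probabilities are known; \citet{Aronow21} use this to argue
that randomized trials are special. For other problems, it is known that
a finite information bound may be unattainable \citep{RB90}, and that a
continuous conditioning variable can conceal dependence \citep{SP20}.
Closest to us in spirit, \citet{Barber20} shows that a distribution-free
confidence interval for a binary regression function must also be a
prediction interval, and \citet{LeeBarber21} show that such intervals
can shrink only if the covariate has effectively fewer than $n^2$
values. To our knowledge, it has not been asked what an interval for an
interventional effect can shrink to, or how the answer compares with the
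bounds that these effects were introduced to avoid.

In this paper we answer both questions when the treatment and mediator
mechanisms are known. We obtain the following: (i) the exact limit of
honest confidence intervals when some mediator is continuous, at every
distribution and for covariates of any type; (ii) the exact limit for
mediators with $J$ categories when $n^2$ lies between any two
consecutive powers of $J$; (iii) an explicit interval that attains these
limits; and (iv) conditions under which honest inference for
interventional and natural means are the same problem, together with a
version of the lower bound for a fixed number of categories and a
follow-up of logarithmic length. Our lower bounds use random
perturbations on small cells, as in the work cited above. What is new is
the determination of the set that must be covered, the proof that
nothing more must be covered, and the identity with cross-world bounds.
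Our interval has conservative constants and is meant to establish
attainability.

In \S\ref{sec:not} we define the model and the effects. In
\S\ref{sec:lim} we state the limits, in \S\ref{sec:ci} we construct the
interval, and in \S\ref{sec:nat} we relate the limits to natural
effects. An example is solved in \S\ref{sec:ex}. All proofs are in the
supplementary materials.

\section{Notation and definition of honest intervals for interventional
  effects}\label{sec:not}

We observe $n$ independent copies of
\[X=(W,L_1,A_1,Z_1,M_1,\ldots,L_\tau,A_\tau,Z_\tau,M_\tau,Y).\]
Here $A_t$ is a treatment with finite range, $M_t$ is a mediator, $L_t$
and $Z_t$ are covariates, and $Y\in[0,1]$. The baseline variable $W$ is
the one on which the mediator draw is conditioned. A variable is
\textit{null} if its range is a single point. \citet{DWR22} take $W$
null. A draw conditional on all baseline covariates is obtained by
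putting them in $W$ and taking $L_1$ null. We write $M_0=W$ and
$\bar M_t=(M_1,\ldots,M_t)$, and let $N$ be the number of treatment
sequences. All ranges are standard Borel. Densities are taken with
respect to a product $\nu$ of probability measures, uniform on each
finite range. We use $\|\cdot\|$ and $\|\cdot\|_2$ for the norms of
$L_1(\nu)$ and $L_2(\nu)$.

We call $(C_0,\ldots,C_K)=(W,L_1,Z_1,\ldots,L_\tau,Z_\tau,Y)$, with
$K=2\tau+1$, the \textit{responses}, and let $H_k$ denote all variables
that precede $C_k$. Thus $C_0,\ldots,C_{2s}$ are the responses that
precede $M_s$. The density of $X$ factors as $q\,\g$, where
\[q(x)=\prod_{k=0}^Kq_k(c_k\mid h_k),\qquad \g=\g_A\g_M,\]
and $\g_A$ and $\g_M$ are the products over $t$ of the conditional
densities of $A_t$ and of $M_t$ given the past. We call $q$ the
\textit{response law}, write $q_{\le k}$ and $q_{>k}$ for its partial
products, and let $\cQ$ be the set of all response laws. Probabilities
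under $q\,\g$ are denoted by $\P_q$. The following is assumed
throughout.

\begin{assumption}[Known and positive assignment mechanisms]\label{a:g}
  The functions $\g_A$ and $\g_M$ are known, and for some
  $\Gamma<\infty$ we have $\Gamma^{-1}\le\g\le\Gamma$ and
  $\g_M\le\Gamma$.
\end{assumption}

Fix treatment sequences $\bar a'$ and $\bar a^\star$. The interventional
mean is the expected outcome when treatment is set to $\bar a'$ and the
mediators are set to a draw from the distribution of
$\bar M(\bar a^\star)$ given $W$. It is identified by
\citep{VT17,DWR22}
\begin{equation}\label{eq:theta}
  \theta_{\bar a',\bar a^\star}(q)
  =\int\varphi_q(w,\bar m)\lambda_q(w,\bar m)\dd\nu(w,\bar m),
\end{equation}
where
\[\varphi_q=\int y\,q_{>0}\big|_{\bar a=\bar a'}\dd\nu(c_1,\ldots,c_K),
  \qquad
  \lambda_q=\int q\,\g_M\big|_{\bar a=\bar a^\star}\dd\nu(c_1,\ldots,c_K).\]
That is, $\varphi_q(w,\bar m)=\E[Y(\bar a',\bar m)\mid W=w]$, and
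$\lambda_q$ is the density of $(W,\bar M(\bar a^\star))$. The target
$\beta(q)$ is any one mean (\ref{eq:theta}) or any difference of two.
This includes the indirect effect
$\theta_{\bar a',\bar a'}-\theta_{\bar a',\bar a^\star}$, the direct
effect $\theta_{\bar a',\bar a^\star}-\theta_{\bar a^\star,\bar a^\star}$,
and their sum, the overall effect.

A closed interval $\CI_n$ computed from the sample is \textit{honest}
over a model $\cQ_n\subseteq\cQ$ if
\[\P_q\{\beta(q)\in\CI_n\}\ge1-\alpha\quad\text{for all }q\in\cQ_n.\]
We reserve $p$ for the response law at which an interval is evaluated.
Our characterizations hold under either of the following assumptions,
each of which defines an index $s$. In both, requirement (ii) is dropped
when $s=\tau$.

\begin{assumption}[Continuous case]\label{a:c}
  The model is $\cQ_n=\cQ$. For some $s\in\{0,\ldots,\tau\}$: (i)
  $M_0,\ldots,M_{s-1}$ have finite ranges, and (ii) $\nu$ has no atoms
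  on the range of $M_s$.
\end{assumption}

\begin{assumption}[Categorical case]\label{a:d}
  The range of $W$ is finite, and $M_1,\ldots,M_\tau$ take values in
  $(0,1]$ with Lebesgue measure. The model $\cQ_n$ consists of the
  response laws that depend on each $m_t$ only through its category
  $\lceil J_nm_t\rceil$, where $J_n\to\infty$. For some
  $s\in\{1,\ldots,\tau\}$: (i) $J_n^{s-1}=o(n^2)$, and (ii)
  $n^2=o(J_n^s)$.
\end{assumption}

Assumption~\ref{a:d} places models with different numbers of categories
on one sample space. When $\g$ also depends on the mediators only
through their categories, the position of $M_t$ within its category is
independent noise, and we recover the model of \citet{DWR22} with
$J_n$-valued mediators and known $\g$.

\section{Limits of honest inference}\label{sec:lim}

The limits are described by the following object. A random response law
is a jointly measurable function of $x$ and of a uniform variable $B$
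that belongs to $\cQ$ for almost every value of $B$.

\begin{definition}[Splittings]
  An \textit{$s$-splitting} of $p\in\cQ$ is a random response law $Q$
  such that $\E Q=p$ and $Q_{\le2s}=p_{\le2s}$ almost surely. Let
  \[I_s(p)=\text{closure of }\{\E\beta(Q):Q\text{ is an
    $s$-splitting of }p\}.\]
\end{definition}

One may think of $B$ as an unmeasured characteristic that is independent
of the data through $M_s$ and is ignored by the assignment mechanisms.
Then $\E\beta(Q)$ is the interventional effect when the mediator draw is
conditioned on $B$ as well as $W$. The endpoints of $I_s(p)$ are convex
and concave envelopes of $\beta$, and we borrow the word splitting from
the use of such envelopes in repeated games \citep{AM95}.

A mixture of $s$-splittings is an $s$-splitting, so $I_s(p)$ is a
compact interval. A $\tau$-splitting leaves $\lambda_q$ unchanged, and
$\varphi_q$ is then linear in $q$. Hence
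\[I_0(p)\supseteq I_1(p)\supseteq\cdots\supseteq I_\tau(p)=\{\beta(p)\}.\]

To see why splittings matter, view the draw as the trajectory of a
donor, which is then imposed on a recipient. The two share $W$ and
$\bar M_s$. If $B$ is a sufficiently irregular function of these
variables, they share $B$ too, whereas the members of a sample appear to
have independent values of $B$.

\begin{lemma}[Coverage of splittings]\label{l:glue}
  Let $Q$ be an $s$-splitting of $p$. Partition the range of
  $(W,\bar M_s)$ into finitely many cells, each with probability at most
  $\omega$ under $\P_p$ and under $\lambda_p$ for every $\bar a^\star$.
  If $\CI_n$ is honest over $\cQ$, then for all $\epsilon>0$,
  \[\P_p\{\dist(\E\beta(Q),\CI_n)\le\epsilon\}
    \ge1-\alpha-\omega\,(n^2/2+\epsilon^{-2}).\]
\end{lemma}

The next two theorems say that this is the only obstruction.
Convergence of intervals means convergence of their endpoints.

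\begin{theorem}[Limit in the continuous case]\label{t:c}
  Under Assumption~\ref{a:c}:
  \begin{enumerate}[(i)]
  \item Every honest interval satisfies $\P_p(b\in\CI_n)\ge1-\alpha$ for
    all $n$, all $p\in\cQ$, and all $b\in I_s(p)$.
  \item The interval (\ref{eq:ci}) below is honest, and it converges in
    probability to $I_s(p)$ at every $p\in\cQ$.
  \end{enumerate}
\end{theorem}

\begin{theorem}[Limit in the categorical case]\label{t:d}
  Under Assumption~\ref{a:d}, let $p_n\in\cQ_n$ and $p\in\cQ$ satisfy
  $\|p_n-p\|\to0$. Then:
  \begin{enumerate}[(i)]
  \item Every sequence of honest intervals satisfies
    $\liminf_n\P_{p_n}\{\dist(b,\CI_n)\le\epsilon\}\ge1-\alpha$ for all
    $b\in I_s(p)$ and $\epsilon>0$.
  \item The interval (\ref{eq:ci}) is honest, and it converges to
    $I_s(p)$ in $\P_{p_n}$-probability.
  \end{enumerate}
\end{theorem}

Theorem~\ref{t:c}(i) holds at every $p$, however smooth. Applied to the
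two endpoints, it shows that $\CI_n$ contains all of $I_s(p)$ with
probability at least $1-2\alpha$. It also applies to observational
studies, since an interval that is honest when $\g$ is unknown is honest
when $\g$ is known. Nor does it help to restrict the model to a subset
that is dense in $L_1(\nu)$: both $\beta(q)$ and $\P_q$ are continuous
in $q$ (Lemma~\ref{l:basic}), so a closed interval that is honest over
such a subset is honest over $\cQ$.

With $W$ null and $\tau=1$ the limit is a point, so for the functional
of \citet{DWR22} the phenomenon is specific to time-varying mediators.
By Theorem~\ref{t:d}, if $n\asymp J^x$ and $2x$ is not an integer, the
limit is $I_s(p)$ with $s=\min(\tau,\lceil2x\rceil)$. Each additional
factor $\sqrt J$ in the sample size removes the ambiguity belonging to
one more time point. None of this conflicts with the asymptotic
normality result of \citet{DWR22}, in which the distribution, $J$, and
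$\tau$ are fixed.

\section{Attaining the limits using coarsened data}\label{sec:ci}

Partition the range of each variable into finitely many cells, using
singletons for finite ranges and ignoring $\nu$-null cells. Let $S^C$ be
the operator that averages a function over the cells of
$C_1,\ldots,C_K$, let $S^M$ average over the cells of
$M_0,\ldots,M_\tau$, and put $S=S^CS^M$. Thus $Sq$ is a histogram of
$q$. Let $\eta$ be the largest diameter of a cell of $Y$. Define
$\Lambda=6\Gamma N(2K+3)$ and
\[\Rem(q)=4\eta+2N\int(q+Sq)\,|\g_M-S\g_M|\dd\nu+\Lambda\,\Delta_s(q),\]
where $\Delta_0=0$ and $\Delta_s(q)=\|S^Cq_{\le2s}-Sq_{\le2s}\|_2$ for
$s\ge1$. Under Assumption~\ref{a:c}, $\Delta_s$ is identically zero.

\begin{lemma}[Coarsening]\label{l:coarse}
  Suppose that $s=0$ or that $W$ has finite range. For all
  $q,\hat p\in\cQ$,
  \[\dist\{\beta(q),I_s(\hat p)\}\le\Rem(q)+2\Lambda\|\hat p-Sq\|.\]
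\end{lemma}

The bound does not involve the approximation error $\|q-Sq\|$, which
cannot be bounded from data without further assumptions. Whatever $q$
does within cells is accounted for by a splitting of its histogram, and
all the remaining terms can be estimated uniformly well, as follows.

Let $\hat q$ take the value
$\{n\nu(e)\}^{-1}\sum_i\one\{X_i\in e\}/\g(X_i)$ on each product cell
$e$. Let $\hat p$ be a measurable choice of a closest point to $\hat q$,
in $L_1(\nu)$, in the polytope of response laws that are constant on
cells. For a finite partition $\mathcal E$ of the sample space, define
the coincidence statistic \citep[cf.][]{Paninski08,LeeBarber21}
\[T(\mathcal E)=\frac1{n(n-1)}\sum_{i\ne j}\sum_{e\in\mathcal E}
  \frac{\one\{X_i\in e,\,X_j\in e\}}{\nu(e)\,\g(X_i)\,\g(X_j)}.\]
Under Assumption~\ref{a:d}, let $\mathcal E_0$ be generated by
$\bar A_s$ and the cells of $C_0,\ldots,C_{2s}$ and $\bar M_{s-1}$.
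Define $\mathcal E_n$ in the same way, with the $J_n$ categories in
place of the cells of each mediator, and set
$\hat\Delta=\{T(\mathcal E_n)-T(\mathcal E_0)\}_+^{1/2}$. Under
Assumption~\ref{a:c}, set $\hat\Delta=0$. Finally, let
\[\hat\Rem=4\eta+\frac{2N}n\sum_{i=1}^n\frac{|\g_M-S\g_M|}{\g}(X_i)
  +2N\int\hat p\,|\g_M-S\g_M|\dd\nu+\Lambda\hat\Delta.\]
We show in the supplementary materials that, for $n\ge2$,
\begin{equation}\label{eq:err}
  \sup_{q\in\cQ_n}\E_q\big\{2\Lambda\|\hat p-Sq\|+|\hat\Rem-\Rem(q)|\big\}
  \le c\,\epsilon_n.
\end{equation}
Here $c$ is a known constant depending on the partition, $\Gamma$, $N$,
and $\tau$. The rate is $\epsilon_n=n^{-1/2}$ under
Assumption~\ref{a:c}, and $\epsilon_n=(n^{-1}+J_n^{s-1}n^{-2})^{1/4}$
under Assumption~\ref{a:d}.

To avoid choosing a partition, fix for each variable a nested sequence
of partitions that generates its Borel sets, with $\eta\to0$. List as
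$j=1,2,\ldots$ all pairs $(r,r')$, where the $r$th partitions define
$S^C$ and the $r'$th define $S^M$. With
$\alpha_n=\min(\alpha,\epsilon_n^{1/2})$, our interval is
\begin{equation}\label{eq:ci}
  \CI_n=\bigcap_{j\ge1}\Big\{b\in[-1,1]:\dist\{b,I_s(\hat p_j)\}
  \le\hat\Rem_j+2^jc_j\epsilon_n/\alpha_n\Big\},
\end{equation}
and $\CI_1=[-1,1]$. If we take $c_j\ge1$, only finitely many of these
sets differ from $[-1,1]$.

\section{Relation to natural (in)direct effects}\label{sec:nat}

By a \textit{structural model} we mean equations $C_k=f_k(H_k,U)$ for
$k\ge1$, where $U$ is independent of $W$, and where treatments and
mediators are drawn from $\g$ using randomizers that are independent of
each other and of $(W,U)$. The same $U$ enters every equation, so the
errors of the responses may be arbitrarily dependent. The model is
\textit{compatible} with $p$ if $X$ has density $p\,\g$. Define the
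natural mean
\[\psi_{\bar a',\bar a^\star}=\E[Y(\bar a',\bar M(\bar a^\star))],\]
and let $\beta^\nat$ be obtained from $\beta$ by replacing each $\theta$
with $\psi$. When $\beta$ is the direct, indirect, or overall effect,
$\beta^\nat$ is the natural direct effect, the natural indirect effect,
or the average treatment effect. The \textit{identified set} of a
parameter consists of its values over all compatible structural models.

\begin{theorem}[Splittings and cross-world bounds]\label{t:nat}
  Let $p\in\cQ$.
  \begin{enumerate}[(i)]
  \item The identified set of $\beta^\nat$ is contained in $I_0(p)$.
  \item If $L_1$ is null and $\beta=\theta_{\bar a',\bar a^\star}$ with
    $a_1'\ne a_1^\star$, then $I_0(p)$ is the closure of the identified
    set of $\psi_{\bar a',\bar a^\star}$.
  \end{enumerate}
\end{theorem}

Call an interval honest for $\beta^\nat$ if it covers $\beta^\nat$ with
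probability at least $1-\alpha$ in every structural model that is
compatible with some $p\in\cQ$.

\begin{coro}[Equivalence of the two inference problems]\label{c:eq}
  Suppose that Assumption~\ref{a:c} holds with $s=0$, or that it holds
  with $s=1$ and $L_1$ and $Z_1$ are null. For every $n$, an interval
  that is honest for $\beta$ is honest for $\beta^\nat$. Under the
  conditions of Theorem~\ref{t:nat}(ii) the converse also holds, and
  (\ref{eq:ci}) converges to the sharp bounds on
  $\psi_{\bar a',\bar a^\star}$.
\end{coro}

In these settings, passing from the natural to the interventional mean
does not change the class of honest procedures at all. The corollary
also connects the three limitations listed by \citet{DWR22}. Although
the overall effect is not the average treatment effect, every honest
interval for the former covers the latter. Although the indirect effect
may be non-zero when
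$Y(\bar a',\bar M(\bar a'))=Y(\bar a',\bar M(\bar a^\star))$ for every
individual, an honest interval then excludes zero with probability at
most $\alpha$.

Natural effects also reappear with a marginal draw, arbitrary baseline
covariates, and binary mediators, provided that follow-up is long and
the process forgets its initial state.

\begin{theorem}[Long follow-up]\label{t:long}
  Let $W$ be null, and let each $M_t$ have finite range and conditional
  probabilities given the past of at most $\rho<1$. Suppose that $p$ is
  generated by a structural model in which, with $L_{\tau+1}=Y$:
  \begin{enumerate}[(i)]
  \item $L_t=f_{L,t}(L_{t-1},A_{t-1},Z_{t-1},M_{t-1},U_t)$ and
    $Z_t=f_{Z,t}(L_t,A_t,U_t)$, with $U_1,\ldots,U_{\tau+1}$
    independent, and $M_t$ is a function of $(L_t,A_t,Z_t)$ and its
    randomizer;
  \item for each $t\le\tau$, the function $f_{L,t}(\cdot,U_t)$ is
    constant with probability at least $\delta>0$.
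  \end{enumerate}
  If $\CI_n$ is honest for $\beta$ over $\cQ$, then for all
  $1\le s\le\tau$ and $\epsilon>0$,
  \[\P_p\{\dist(\beta^\nat,\CI_n)\le\epsilon+2(1-\delta)^{\tau-s}\}
    \ge1-\alpha-\rho^s(n^2/2+\epsilon^{-2}).\]
\end{theorem}

For fixed $\rho$ and $\delta$, one can choose $s$ so that both error
terms vanish as soon as $\tau-2\log n/\log(1/\rho)\to\infty$. Conditions
(i) and (ii) describe the true process; the interval is required to be
valid without assuming them.

\section{Illustrative example}\label{sec:ex}

Let $\tau\ge2$, and let $A_1\in\{0,1\}$ be assigned by a fair coin. The
later treatments, $L_1,\ldots,L_\tau$, and $Z_1$ are null. Let
$Z_t\in\{-1,1\}$ for $t\ge2$ and $Y\in\{0,1\}$. The stratum
$W\in\{2,\ldots,\tau\}$ is the single visit at which the mediator
responds to the confounder. Specifically, fix $\gamma\in(0,1)$, and let
$\chi(m)=1$ for $m>1/2$ and $\chi(m)=-1$ otherwise. The mediator $M_t$
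has density $1+\gamma Z_t\chi(m)$ on $(0,1]$ if $W=t$, and is uniform
otherwise. We take $p\equiv1$, so that every response is uniform on its
range regardless of the past. For $\tau=2$, $W$ is null and the
functional is that of \citet{DWR22}.

\begin{prop}[Limits in closed form]\label{p:ex}
  For $1\le s\le\tau$, let $\pi_s=(\tau-s)/(\tau-1)$. Then
  \[I_s(p)=\begin{cases}
      [\,1/2-\gamma\pi_s/2,\ 1/2+\gamma\pi_s/2\,]
      &\text{for }\beta=\theta_{1,0},\\
      [\,-9\gamma\pi_s/16,\ 9\gamma\pi_s/16\,]
      &\text{for }\beta=\theta_{1,1}-\theta_{1,0}.
    \end{cases}\]
  The sharp bounds on the natural indirect effect are $\pm\gamma/2$.
\end{prop}

Thus all the limits in Theorem~\ref{t:d} can be distinct. With
continuous mediators we have $s=1$, and the limit for the interventional
indirect effect is $9/8$ times as wide as the sharp bounds on the
natural indirect effect. The reason is that $\psi_{1,1}=\E[Y(1)]$ is a
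linear functional, whereas $\theta_{1,1}$ is subject to the same
ambiguity as $\theta_{1,0}$.

The efficiency bound gives no warning of this. For $\tau=2$ and any even
number of categories, the efficient influence function of $\theta_{1,0}$
given by \citet{DWR22} reduces at $p$ to
$2A_1(Y-1/2)/\{1+\gamma Z_2\chi(M_2)\}$, which has variance
$1/\{2(1-\gamma^2)\}$. For $\gamma=0.8$ and $n=1000$, this suggests a
95\% interval of half-width $0.073$, whatever the number of categories.
With continuous mediators, an honest interval must cover each point of
$[0.1,0.9]$ with probability at least $0.95$, at every sample size.

\section{Discussion}

We have determined what honest confidence intervals can learn about
longitudinal interventional effects in a sequentially randomized trial.
The results confirm, in a statistical sense, the suspicion of
\citet{DWR22} that the restriction to mediators with few values is
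fundamental. Known assignment probabilities, which suffice for total
effects, do not remove it.

Intervals shorter than $I_s(p)$ require a model that excludes the
irregular dependence on the mediator history used in
Lemma~\ref{l:glue}, for example through a Markov property or a
quantitative smoothness bound. Such assumptions may well be plausible.
In the settings of Corollary~\ref{c:eq}, however, they account for the
entire inferential advantage of interventional over natural effects, and
they deserve the same scrutiny as identifying assumptions.

Some limitations remain. We have not treated the boundary cases
$n^2\asymp J^s$. The sharpness statements use knowledge of $\g$, and the
limits may be wider without it. Finally, evaluating $I_s(\hat p)$ means
computing the envelopes of a quadratic functional, for which we do not
offer an efficient algorithm.

\begin{thebibliography}{99}\small
\bibitem[Aronow et~al.(2021)]{Aronow21} P.~M. Aronow, J.~M. Robins,
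  T.~Saarinen, F.~S\"avje, and J.~Sekhon. Nonparametric identification
  is not enough, but randomized controlled trials are.
  arXiv:2108.11342, 2021.
\bibitem[Aumann and Maschler(1995)]{AM95} R.~J. Aumann and M.~Maschler.
  \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem[Avin et~al.(2005)]{Avin05} C.~Avin, I.~Shpitser, and J.~Pearl.
  Identifiability of path-specific effects. In \emph{Proceedings of
  IJCAI}, 357--363, 2005.
\bibitem[Barber(2020)]{Barber20} R.~F. Barber. Is distribution-free
  inference possible for binary regression? \emph{Electronic Journal of
  Statistics}, 14:3487--3524, 2020.
\bibitem[D\'iaz et~al.(2021)]{Diaz21} I.~D\'iaz, N.~S. Hejazi, K.~E.
  Rudolph, and M.~J. van der Laan. Nonparametric efficient causal
  mediation with intermediate confounders. \emph{Biometrika},
  108:627--641, 2021.
\bibitem[D\'iaz et~al.(2022)]{DWR22} I.~D\'iaz, N.~Williams, and K.~E.
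  Rudolph. Efficient and flexible causal mediation with time-varying
  mediators, treatments, and confounders. arXiv:2203.15085, 2022.
\bibitem[Gilbert et~al.(2024)]{Gilbert24} B.~Gilbert, K.~L. Hoffman,
  N.~Williams, K.~E. Rudolph, E.~J. Schenck, and I.~D\'iaz.
  Identification and estimation of mediational effects of longitudinal
  modified treatment policies. arXiv:2403.09928, 2024.
\bibitem[Lee and Barber(2021)]{LeeBarber21} Y.~Lee and R.~F. Barber.
  Distribution-free inference for regression: discrete, continuous, and
  in between. arXiv:2105.14075, 2021.
\bibitem[Levis and Bonvini(2026)]{LB26} A.~W. Levis and M.~Bonvini.
  Sharp mediation analysis with recanting witnesses. arXiv:2612.15458,
  2026.
\bibitem[Miles(2023)]{Miles23} C.~H. Miles. On the causal interpretation
  of randomised interventional indirect effects. \emph{Journal of the
  Royal Statistical Society B}, 85:1154--1172, 2023.
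\bibitem[Miles et~al.(2015)]{Miles15} C.~H. Miles, P.~Kanki, S.~Meloni,
  and E.~J. Tchetgen Tchetgen. On partial identification of the pure
  direct effect. arXiv:1509.01652, 2015.
\bibitem[Paninski(2008)]{Paninski08} L.~Paninski. A coincidence-based
  test for uniformity given very sparsely sampled discrete data.
  \emph{IEEE Transactions on Information Theory}, 54:4750--4755, 2008.
\bibitem[Pearl(2001)]{Pearl01} J.~Pearl. Direct and indirect effects. In
  \emph{Proceedings of UAI}, 411--420, 2001.
\bibitem[Ritov and Bickel(1990)]{RB90} Y.~Ritov and P.~J. Bickel.
  Achieving information bounds in non and semiparametric models.
  \emph{Annals of Statistics}, 18:925--938, 1990.
\bibitem[Robins and Greenland(1992)]{RG92} J.~M. Robins and
  S.~Greenland. Identifiability and exchangeability for direct and
  indirect effects. \emph{Epidemiology}, 3:143--155, 1992.
\bibitem[Robins and Richardson(2010)]{RR10} J.~M. Robins and T.~S.
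  Richardson. Alternative graphical causal models and the identification
  of direct effects. In \emph{Causality and Psychopathology}, 103--158,
  2010.
\bibitem[Robins and Ritov(1997)]{RR97} J.~M. Robins and Y.~Ritov. Toward
  a curse of dimensionality appropriate (CODA) asymptotic theory for
  semi-parametric models. \emph{Statistics in Medicine}, 16:285--319,
  1997.
\bibitem[Shah and Peters(2020)]{SP20} R.~D. Shah and J.~Peters. The
  hardness of conditional independence testing and the generalised
  covariance measure. \emph{Annals of Statistics}, 48:1514--1538, 2020.
\bibitem[Tchetgen Tchetgen and Phiri(2014)]{TP14} E.~J. Tchetgen
  Tchetgen and K.~Phiri. Bounds for pure direct effect.
  \emph{Epidemiology}, 25:775--776, 2014.
\bibitem[VanderWeele and Tchetgen Tchetgen(2017)]{VT17} T.~J.
  VanderWeele and E.~J. Tchetgen Tchetgen. Mediation analysis with time
  varying exposures and mediators. \emph{Journal of the Royal
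  Statistical Society B}, 79:917--938, 2017.
\bibitem[VanderWeele et~al.(2014)]{VVR14} T.~J. VanderWeele,
  S.~Vansteelandt, and J.~M. Robins. Effect decomposition in the
  presence of an exposure-induced mediator-outcome confounder.
  \emph{Epidemiology}, 25:300--306, 2014.
\bibitem[Yu et~al.(2024)]{Yu24} A.~Yu, L.~Ge, and F.~Elwert. Detecting
  and understanding the difference between natural mediation effects and
  their randomized interventional analogues. arXiv:2407.02671, 2024.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary materials\end{center}

\section{Auxiliary results}

Identities between densities are understood to hold $\nu$-almost
everywhere.

\begin{lemma}[Basic properties]\label{l:basic}\leavevmode
  \begin{enumerate}[(i)]
  \item A function $q\ge0$ belongs to $\cQ$ if and only if
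    $\int q\dd\nu(c_0,\ldots,c_K)=1$ and, for each $k$,
    $\int q\dd\nu(c_{k+1},\ldots,c_K)$ depends only on $(h_k,c_k)$. The
    latter integral is then $q_{\le k}$.
  \item The set $\cQ$ is closed under mixtures and under averaging any
    coordinate over the cells of a partition. Both operations commute
    with $q\mapsto q_{\le k}$.
  \item For $q,r\in\cQ$, we have $\|q_{\le k}-r_{\le k}\|\le\|q-r\|$ and
    $|\beta(q)-\beta(r)|\le6\Gamma N\|q-r\|$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Necessity in (i) follows by integrating $c_K,c_{K-1},\ldots$ in turn.
  For sufficiency, put $q_{\le-1}=1$ and $q_k=q_{\le k}/q_{\le k-1}$,
  with $q_k=1$ at histories where this ratio does not define a density.
  We always use these versions of the factors. The conditions in (i) are
  linear and $\nu$ is a product measure, so (ii) follows from Fubini's
  theorem. The first inequality in (iii) is immediate from (i). For the
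  second, $0\le\varphi_q\le1$ and $\lambda_r\le\Gamma r_0$ give
  \begin{align*}
    |\theta(q)-\theta(r)|
    &\le\|\lambda_q-\lambda_r\|+\Gamma\|r_0(\varphi_q-\varphi_r)\|\\
    &\le\|\lambda_q-\lambda_r\|+\Gamma\|q_0\varphi_q-r_0\varphi_r\|
      +\Gamma\|q_0-r_0\|.
  \end{align*}
  Each treatment sequence has $\nu$-mass $1/N$, so each of the three
  terms is at most $\Gamma N\|q-r\|$.
\end{proof}

The next lemma turns an approximate splitting into an exact one. Its
proof applies a maximal coupling at one response after another.

\begin{lemma}[Stability of splittings]\label{l:stab}
  Let $p\in\cQ$, let $Q$ be any random response law, and put
  $\delta=\|\E Q-p\|+\E\|Q_{\le2s}-p_{\le2s}\|$. There is an
  $s$-splitting $\tilde Q$ of $p$ with
  $\E\|\tilde Q-Q\|\le(2K+3)\delta$. If $p$ and $Q$ belong to $\cQ_n$,
  then so does $\tilde Q$. Consequently,
  $\dist\{\E\beta(Q),I_s(p)\}\le\Lambda\delta$, and for $p,r\in\cQ$ the
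  Hausdorff distance between $I_s(p)$ and $I_s(r)$ is at most
  $2\Lambda\|p-r\|$.
\end{lemma}

\begin{proof}
  Let $Q'=p_{\le2s}Q_{>2s}$ and $p'=\E Q'$. Then
  $\|Q'-Q\|=\|Q_{\le2s}-p_{\le2s}\|$, so $\E\|Q'-Q\|\le\delta$ and
  $\|p'-p\|\le\delta$. Also, $p_k'=p_k$ for $k\le2s$. Define
  \[u_k=\min(1,p_k/p_k'),\qquad
    v_k=\frac{(p_k-p_k')_+}{\int(p_k-p_k')_+\dd\nu(c_k)},\]
  with $u_k=1$ and $v_k=p_k$ where the respective denominators vanish.
  Write $u_{\le l}=\prod_{k\le l}u_k$. For $q\in\cQ$, let $F_{-1}q=1$
  and
  \[F_lq=u_{\le l}\,q_{\le l}+\sum_{k=0}^lu_{\le k-1}
    \left\{\int(1-u_k)q_{\le k}\dd\nu(c_k)\right\}
    v_k\prod_{j=k+1}^lp_j.\]
  In words, each response is proposed from $q$ and accepted with
  probability $u_k$. At the first rejection it is redrawn from $v_k$,
  and $p$ is followed thereafter.

  The function $F_lq$ depends only on $(h_l,c_l)$. On integrating it
  over $c_l$, the first term and the term $k=l$ add up to
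  $u_{\le l-1}q_{\le l-1}$, so $\int F_lq\dd\nu(c_l)=F_{l-1}q$. By
  Lemma~\ref{l:basic}(i), $F_Kq\in\cQ$ and $(F_Kq)_{\le l}=F_lq$. Since
  $u_k=1$ for $k\le2s$, we have $(F_Kq)_{\le2s}=q_{\le2s}$.

  Because $(p_l'-p_l)_+$ and $(p_l-p_l')_+$ have the same integral over
  $c_l$,
  \begin{align*}
    F_lp'&=u_{\le l-1}p'_{\le l-1}\{\min(p_l,p_l')+(p_l-p_l')_+\}
           +(F_{l-1}p'-u_{\le l-1}p'_{\le l-1})\,p_l\\
         &=(F_{l-1}p')\,p_l.
  \end{align*}
  Thus $F_Kp'=p$. The map $F_K$ is linear, so $\tilde Q=F_KQ'$ is an
  $s$-splitting of $p$. Every step preserves the property of depending
  on the mediators only through their categories.

  Both $F_Kq$ and $q$ have integral one, and $F_Kq\ge u_{\le K}q$.
  Therefore $\|F_Kq-q\|\le2\int q(1-u_{\le K})\dd\nu$, and
  \begin{align*}
    \E\|\tilde Q-Q'\|
    &\le2\sum_{k=0}^K\int p'(1-u_k)\dd\nu
      =\sum_{k=0}^K\int p'_{\le k-1}|p_k'-p_k|\dd\nu\\
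    &\le\sum_{k=0}^K\big(\|p'_{\le k}-p_{\le k}\|
      +\|p'_{\le k-1}-p_{\le k-1}\|\big)\le2(K+1)\delta.
  \end{align*}
  This proves the first claim. The bound on the distance follows from
  Lemma~\ref{l:basic}(iii). If $Q$ is an $s$-splitting of $r$, then
  $\delta\le2\|p-r\|$, which by symmetry gives the last claim.
\end{proof}

\section{Coverage of splittings (Lemma~\ref{l:glue})}

\begin{proof}
  For each cell $d$, let $Q^d$ be an independent copy of $Q$, and define
  \begin{equation}\label{eq:glue}
    G(x)=\sum_d\one\{(w,\bar m_s)\in d\}\,Q^d(x).
  \end{equation}
  For $k>2s$ the indicators are functions of $h_k$, and integrating $G$
  over $c_{2s+1},\ldots,c_K$ gives $p_{\le2s}$. By
  Lemma~\ref{l:basic}(i), $G\in\cQ$.

  Both factors in (\ref{eq:theta}) are evaluated at the same
  $(w,\bar m)$. Hence
  \[\theta(G)=\sum_d\int\one\{(w,\bar m_s)\in d\}\,
    \varphi_{Q^d}\lambda_{Q^d}\dd\nu,\]
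  which is a sum of independent terms and has expectation $\E\theta(Q)$.
  The distribution of $(W,\bar M_s)$ under $\lambda_q$ depends on $q$
  only through $q_{\le2s}$. The term for $d$ therefore lies between zero
  and the probability $\lambda_p(d)$ of that cell, and the variance of
  $\theta(G)$ is at most $\sum_d\lambda_p(d)^2/4\le\omega/4$. It follows
  that $\beta(G)$ has mean $\E\beta(Q)$ and variance at most $\omega$.

  Let $\bar\P$ be the distribution of a sample obtained by drawing $G$
  and then $n$ observations from $\P_G$. Let $\mathcal F$ be the event
  that $\dist(\E\beta(Q),\CI_n)\le\epsilon$. Honesty at each realization
  of $G$ and Chebyshev's inequality give
  $\bar\P(\mathcal F)\ge1-\alpha-\omega/\epsilon^2$.

  If $x_1,\ldots,x_n$ lie in different cells, then
  $\E\prod_iG(x_i)=\prod_ip(x_i)$. Thus $\bar\P$ and $\P_p$ have the
  same density on the event that no two observations share a cell, and
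  they give the same probability to its complement. That probability is
  at most $\binom n2\omega$, so
  $\P_p(\mathcal F)\ge\bar\P(\mathcal F)-n^2\omega/2$.
\end{proof}

\section{Coarsening (Lemma~\ref{l:coarse})}

\begin{proof}
  Define $\tilde\varphi$, $\tilde\lambda$, and $\tilde\theta$ by
  replacing $y$ with $Sy$ and $\g_M$ with $S\g_M$. For any $r\in\cQ$,
  \begin{equation}\label{eq:tilde}
    |\theta(r)-\tilde\theta(r)|
    \le\int|\varphi_r-\tilde\varphi_r|\lambda_r\dd\nu
    +\|\lambda_r-\tilde\lambda_r\|
    \le\eta+N\int r\,|\g_M-S\g_M|\dd\nu.
  \end{equation}
  Put $q'=S^Cq$. Since $Sy$ and $S\g_M$ are constant on cells and
  $q_0'=q_0$, we have $\tilde\theta(q')=\tilde\theta(q)$.

  For every $t=0,\ldots,\tau$ and every cell of $M_t$, independently
  draw a representative point of the cell. For $t\ge1$ use $\nu$
  conditioned on the cell. For $t=0$ use $q_0\dd\nu$ conditioned on the
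  cell, or any point if the cell has probability zero. Let $\zeta$ be
  the map that replaces each of $w,m_1,\ldots,m_\tau$ by the
  representative of its cell, and define the random response law
  \[Q(x)=(Sq_0)(w)\;q'_{>0}(\zeta x).\]
  For any non-negative function $h$, the choice of representatives gives
  \begin{equation}\label{eq:rep}
    (Sq_0)(w)\,\E h(\zeta x)=S^M(q_0h)(x).
  \end{equation}
  Taking $h=q'_{>0}$ yields $\E Q=Sq$. Next, write
  $\tilde\varphi_{q'}\tilde\lambda_{q'}=q_0h$, where $h(w,\bar m)$ is
  the product of the integrals of $(Sy)q'_{>0}$ at $\bar a'$ and of
  $(S\g_M)q'_{>0}$ at $\bar a^\star$. Because $S\g_M$ is unchanged by
  $\zeta$, we have
  $\tilde\varphi_Q\tilde\lambda_Q=(Sq_0)\,(h\circ\zeta)$. Integrating
  (\ref{eq:rep}) gives
  $\E\tilde\theta(Q)=\tilde\theta(q')=\tilde\theta(q)$. We now apply
  (\ref{eq:tilde}) to $q$ and to $Q$, and obtain
  \[|\beta(q)-\E\beta(Q)|\le4\eta+2N\int(q+Sq)\,|\g_M-S\g_M|\dd\nu.\]

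  If $s=0$, then $Q_{\le2s}=Sq_{\le2s}$. If $s\ge1$, the cells of $W$
  are singletons, so $Q_{\le2s}=q'_{\le2s}\circ\zeta$. Since
  $Sq_{\le2s}$ is unchanged by $\zeta$,
  \[\E\|Q_{\le2s}-Sq_{\le2s}\|=\|q'_{\le2s}-Sq_{\le2s}\|\le\Delta_s(q).\]
  In both cases Lemma~\ref{l:stab} gives
  $\dist\{\E\beta(Q),I_s(Sq)\}\le\Lambda\Delta_s(q)$. Hence
  $\dist\{\beta(q),I_s(Sq)\}\le\Rem(q)$, and the last claim of
  Lemma~\ref{l:stab} completes the proof.
\end{proof}

\section{Limits of honest inference (Theorems~\ref{t:c} and~\ref{t:d})}

For $s=\tau$, part (i) of both theorems follows from honesty and the
continuity of $\beta$. In proving part (i) we therefore take $s<\tau$.

\begin{proof}[Proof of Theorem~\ref{t:c}(i)]
  If $s\ge1$, a set of values of $M_s$ has probability at most $\Gamma$
  times its $\nu$-measure under both $\P_p$ and $\lambda_p$. If $s=0$,
  $W$ has the same atomless distribution under both. In either case
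  $\omega$ can be made arbitrarily small in Lemma~\ref{l:glue}. Any
  $b\in I_s(p)$ is within $\epsilon$ of some $\E\beta(Q)$, so
  $\P_p\{\dist(b,\CI_n)\le2\epsilon\}\ge1-\alpha$. Let
  $\epsilon\downarrow0$ and use the fact that $\CI_n$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:d}(i)]
  Choose an $s$-splitting $Q$ of $p$ with $|\E\beta(Q)-b|<\epsilon/2$.
  Let $\Pi_n$ average each mediator over its $J_n$ categories. Then
  $\|\Pi_nf-f\|\to0$ for every $f\in L_1(\nu)$, because $\Pi_n$ is a
  contraction and the claim holds on the dense set of functions that are
  uniformly Lipschitz in $\bar m$. By dominated convergence,
  $\E\|\Pi_nQ-Q\|\to0$. Lemma~\ref{l:stab}, applied to $\Pi_nQ$ and
  $p_n$, gives $s$-splittings $Q_n\in\cQ_n$ of $p_n$ with
  $\E\beta(Q_n)\to\E\beta(Q)$.

  Apply Lemma~\ref{l:glue} to $Q_n$, with the categories of $\bar M_s$
  as cells and $\omega=\Gamma J_n^{-s}$. The law (\ref{eq:glue}) then
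  belongs to $\cQ_n$, so its proof requires honesty only over $\cQ_n$.
  Since $n^2\omega\to0$, the result follows.
\end{proof}

\begin{proof}[Proof of (\ref{eq:err})]
  Let $D$ be the number of product cells. The variable
  $\one\{X\in e\}/\g(X)$ has mean $\int_eq\dd\nu$ and variance at most
  $\Gamma\int_eq\dd\nu$. By the Cauchy--Schwarz inequality,
  $\E\|\hat q-Sq\|\le(\Gamma D/n)^{1/2}$. Since $Sq$ belongs to the
  polytope, $\|\hat p-Sq\|\le2\|\hat q-Sq\|$. The sample mean of
  $|\g_M-S\g_M|/\g$ is unbiased for $\int q|\g_M-S\g_M|\dd\nu$, and its
  summands are at most $\Gamma^2$. The integral involving $\hat p$ has
  error at most $\Gamma\|\hat p-Sq\|$. This settles the continuous case.

  In the categorical case we must also treat $\hat\Delta$. Let $1/b_0$
  be the smallest $\nu$-mass of a cell of $(C_0,\ldots,C_{2s})$. For
  fixed treatments and mediators, $q_{\le2s}$ is a probability density.
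  Hence
  \begin{equation}\label{eq:bdd}
    0\le S^Cq_{\le2s}\le b_0\quad\text{and}\quad0\le Sq_{\le2s}\le b_0
    \qquad\text{for all }q\in\cQ.
  \end{equation}
  Let $q\in\cQ_n$, and let $(\mathcal E,f)$ be either
  $(\mathcal E_n,S^Cq_{\le2s})$ or $(\mathcal E_0,Sq_{\le2s})$. Then $f$
  equals $\int_eq\dd\nu/\nu(e)$ on each $e\in\mathcal E$, so
  $T(\mathcal E)$ is a U-statistic with mean $\|f\|_2^2$. The
  conditional mean of its kernel given one argument is
  $f/\g\le\Gamma b_0$. The second moment of the kernel is
  \[\sum_{e\in\mathcal E}\nu(e)^{-2}\Big(\int_eq/\g\dd\nu\Big)^2
    \le\Gamma^2b_0^2|\mathcal E|.\]
  The variance of $T(\mathcal E)$ is therefore at most
  $\Gamma^2b_0^2[4/n+2|\mathcal E|/\{n(n-1)\}]$, where $|\mathcal E|$ is
  at most a known multiple of $J_n^{s-1}$. Since $S^M$ is an orthogonal
  projection,
  $\Delta_s(q)^2=\|S^Cq_{\le2s}\|_2^2-\|Sq_{\le2s}\|_2^2$. The
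  inequality $|\hat\Delta-\Delta_s|\le|\hat\Delta^2-\Delta_s^2|^{1/2}$
  and Jensen's inequality now bound $\E|\hat\Delta-\Delta_s(q)|$ by a
  known multiple of $\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:c}(ii) and~\ref{t:d}(ii)]
  By Lemma~\ref{l:coarse}, (\ref{eq:err}), and Markov's inequality, the
  $j$th set in (\ref{eq:ci}) misses $\beta(q)$ with probability at most
  $2^{-j}\alpha_n$. Thus $\CI_n$ has coverage at least
  $1-\alpha_n\ge1-\alpha$ over $\cQ_n$.

  In the continuous case put $p_n=p$. Since $\alpha_n\to0$, part (i)
  applies with an arbitrarily small error level. For each $\epsilon>0$,
  both endpoints of $I_s(p)$ are therefore within $\epsilon$ of $\CI_n$
  with probability tending to one.

  For the reverse inclusion, fix $j$. By (\ref{eq:bdd}), $\Rem_j$ is
  continuous on $\cQ$ in the $L_1(\nu)$ norm. By (\ref{eq:err}),
  $\hat p_j\to S_jp$ and $\hat\Rem_j\to\Rem_j(p)$ in probability. Also,
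  $\epsilon_n/\alpha_n\to0$. Lemma~\ref{l:stab} then gives
  \[\sup_{b\in\CI_n}\dist\{b,I_s(p)\}
    \le2\Lambda\|S_jp-p\|+\Rem_j(p)+o_\P(1).\]
  It remains to choose $j=(r,r')$ so that the right side is small. As
  $r,r'\to\infty$, we have $\eta\to0$, and martingale convergence gives
  $S_jp\to p$ and $S_j\g_M\to\g_M$ in $L_1(\nu)$. Because
  $|\g_M-S_j\g_M|\le\Gamma$, the integral in $\Rem_j(p)$ also tends to
  zero. For fixed $r$ and $s\ge1$, the function $S^Cp_{\le2s}$ is
  bounded, so $\Delta_s(p)\to0$ as $r'\to\infty$. It suffices to take
  $r$ large and then $r'$ large.
\end{proof}

\section{Natural effects (Theorems~\ref{t:nat} and~\ref{t:long},
  Corollary~\ref{c:eq})}

\begin{lemma}[Sharing the later errors]\label{l:hyb}
  Consider a structural model compatible with $p$ in which
  $U=(U^-,U^+)$ has independent components, and the equations for
  $C_1,\ldots,C_{2s}$ do not involve $U^+$. Let
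  $\bar M^\dagger(\bar a^\star)$ be computed like $\bar M(\bar a^\star)$,
  but with an independent copy of $U^-$. Define $\beta^\dagger$ like
  $\beta^\nat$, using
  $\psi^\dagger=\E[Y(\bar a',\bar M^\dagger(\bar a^\star))]$. Then
  $\beta^\dagger\in I_s(p)$.
\end{lemma}

\begin{proof}
  Let $x_U(w,\bar a,\bar m)$ be the value of $X$ obtained by setting
  $W$, the treatments, and the mediators. Given $(W,U)$, the vector
  $(\bar A,\bar M)$ has density $\g\{x_U(W,\bar a,\bar m)\}$. Hence, for
  $h\ge0$,
  \begin{equation}\label{eq:ipw}
    \E[h(X)/\g(X)\mid W,U]
    =\int h\{x_U(W,\bar a,\bar m)\}\dd\nu(\bar a,\bar m).
  \end{equation}
  Let $y_U(w,\bar m)$ be the outcome in $x_U(w,\bar a',\bar m)$. Let
  $\ell_U(w,\bar m)=\g_M\{x_U(w,\bar a^\star,\bar m)\}$, which is the
  density of $\bar M(\bar a^\star)$ given $W=w$ and $U$. Then
  \[\psi^\dagger=\E\int\E[y_U\mid U^+]\,\E[\ell_U\mid U^+]\,
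    p_0\dd\nu(w,\bar m).\]

  We may take $U^+$ uniform on $[0,1)$. Let $B_r$ be the dyadic interval
  of length $2^{-r}$ that contains it. The distribution of $X$ given
  $B_r$ is at most $2^r\P_p$, so it has a density. Its assignment
  mechanisms are still $\g$, because the randomizers are independent of
  $U$. The density is therefore $Q^r\g$ for a random response law $Q^r$
  with $\E Q^r=p$. The data through $M_s$ are independent of $B_r$, so
  $Q^r$ is an $s$-splitting.

  Apply (\ref{eq:ipw}) with $h$ equal to $y\one\{\bar a=\bar a'\}$ or
  $\g_M\one\{\bar a=\bar a^\star\}$, multiplied by an arbitrary
  non-negative function of $(w,\bar m)$, and take expectations given
  $B_r$. This yields $p_0\varphi_{Q^r}=p_0\E[y_U\mid B_r]$ and
  $\lambda_{Q^r}=p_0\E[\ell_U\mid B_r]$. For each $(w,\bar m)$, these
  conditional expectations are bounded martingales that converge to the
  conditional expectations given $U^+$. By dominated convergence,
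  $\E\theta(Q^r)\to\psi^\dagger$. The splittings do not depend on
  $(\bar a',\bar a^\star)$, so $\E\beta(Q^r)\to\beta^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nat}]
  Part (i) is Lemma~\ref{l:hyb} with $s=0$ and $U^-$ constant. For (ii),
  let $Q$ be a $0$-splitting indexed by $B$. Put $U=(B,V',V^\star)$,
  where $V'$ and $V^\star$ are vectors of further independent uniform
  variables. Since $L_1$ is null, every non-null response after $W$ has
  $A_1$ in its history. Generate $C_k$ from $Q_k(\cdot\mid H_k)$ using
  $V_k'$ if $A_1=a_1'$, and using $V_k^\star$ otherwise. Given $B$, the
  density of $X$ is $Q\,\g$, so this model is compatible with $p$. Given
  $(W,B)$, the process $Y(\bar a',\cdot)$ is a function of $V'$ and has
  mean $\varphi_Q$. The vector $\bar M(\bar a^\star)$ is a function of
  $V^\star$ and the randomizers, and has density $\lambda_Q/p_0$. The
  two are conditionally independent, so
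  $\psi_{\bar a',\bar a^\star}=\E\theta_{\bar a',\bar a^\star}(Q)$.
  Together with (i), this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:eq}]
  If $L_1$ and $Z_1$ are null, then $q_{\le2}=q_0$ and $I_1=I_0$. In
  both settings, Theorems~\ref{t:c}(i) and~\ref{t:nat}(i) therefore give
  the first claim. For the converse, the preceding construction with
  $Q=p$ gives, for each $p\in\cQ$, a compatible model in which
  $\psi=\theta(p)$. The last claim follows from Theorems~\ref{t:c}(ii)
  and~\ref{t:nat}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:long}]
  Apply Lemma~\ref{l:hyb} with $U^-=(U_1,\ldots,U_s)$ and
  $U^+=(U_{s+1},\ldots,U_{\tau+1})$. Suppose that $f_{L,t}(\cdot,U_t)$
  is constant for some $t\in\{s+1,\ldots,\tau\}$. By condition (i),
  $\bar M^\dagger(\bar a^\star)$ and $\bar M(\bar a^\star)$ then agree
  from time $t$ on, and $Y(\bar a',\bar m)$ does not depend on
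  $\bar m_{t-1}$. The two nested counterfactual outcomes are thus equal.
  The supposition fails with probability at most $(1-\delta)^{\tau-s}$,
  so $|\beta^\nat-\beta^\dagger|\le2(1-\delta)^{\tau-s}$.

  Each value of $\bar M_s$ has probability at most $\rho^s$ under $\P_p$
  and under $\lambda_p$. Apply Lemma~\ref{l:glue} with these values as
  cells, along splittings for which $\E\beta(Q)\to\beta^\dagger$. Its
  bound passes to the limit and holds for $\beta^\dagger$, and the
  triangle inequality completes the proof.
\end{proof}

\section{Illustrative example (Proposition~\ref{p:ex})}

\begin{proof}
  Let $Q$ be an $s$-splitting of $p$. Fix a realization of $Q$, a
  stratum $W=t$, and $\bar m_{t-1}$. Generate the responses from $Q$
  with $A_1=a$, $\bar M_{t-1}=\bar m_{t-1}$, and $M_t,\ldots,M_\tau$
  assigned independently and uniformly. Put
  $D=\chi(M_t)(2Y-1)\in\{-1,1\}$, and let $\mu_a$, $e_a$, $d_a$, and
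  $k_a$ be the resulting means of $Y$, $Z_t$, $D$, and $Z_tD$. In this
  stratum $\lambda_Q/p_0=1+\gamma e_{a^\star}\chi(m_t)$. Since
  $\chi(M_t)$ has mean zero, $\theta_{a',a^\star}(Q)$ is the average
  over $t$ and $\bar m_{t-1}$ of
  \[\mu_{a'}+\gamma\,d_{a'}e_{a^\star}/2.\]
  The four means are linear in $Q$, so $\E\mu_a=1/2$ and $\E k_a=0$. If
  $t\le s$, then $e_a=0$, because $Z_t=C_{2t}$ precedes $M_s$. The other
  strata have total probability $\pi_s$, and we restrict attention to
  them. Replacing $Y$ by $1-Y$ preserves $p$ and maps $\theta$ to
  $1-\theta$, so it suffices to find the upper endpoints. In the
  splittings below, $\sigma$ is a uniform random sign that is part of
  $B$, and all unspecified responses are uniform.

  For $\theta_{1,0}$, we have $d_1e_0\le1$. Equality is attained by
  setting $Z_t=\sigma$ under $a=0$, and choosing $Y$ so that $D=\sigma$
  under $a=1$.

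  For the indirect effect we must show that the largest value of
  $\E[d_1(e_1-e_0)]$ is $9/8$. Put $x=|d_1+e_1|\in[0,2]$. Taking means
  in $(1+Z_t)(1+D)\ge0$ and $(1-Z_t)(1-D)\ge0$ gives $x\le1+k_1$.
  Moreover,
  \[d_1(e_1-e_0)\le d_1(d_1+e_1)-d_1^2+|d_1|
    \le\max_{0\le d\le1}d(1+x-d)\le\frac14+\frac78x.\]
  The last inequality holds because the maximum is convex in $x$, and
  equals $1/4$ at $x=0$ and $2$ at $x=2$. Since $\E x\le1$, the
  expectation is at most $9/8$.

  To attain this value, set $Z_t=-\sigma$ under $a=0$, and let $B$ also
  contain one of two equally likely types, independent of $\sigma$.
  Under $a=1$, the first type has $Z_t=\sigma$ and $D=Z_t$. The second
  type has $Z_t=-\sigma$ with probability $3/4$, and $D=-Z_t$. After
  averaging over $B$, the pair $(Z_t,D)$ is uniform on $\{-1,1\}^2$ for
  all values of the mediators, so this is an $s$-splitting of $p$. The
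  value of $d_1(e_1-e_0)$ is $2$ for the first type and $1/4$ for the
  second, and the mean is $9/8$.

  Finally, $I_0=I_1$ because $L_1$ and $Z_1$ are null. By
  Theorem~\ref{t:nat}(ii), the sharp bounds on $\psi_{1,0}$ are
  $1/2\pm\gamma/2$. Randomization gives $\psi_{1,1}=\E[Y(1)]=1/2$, which
  proves the last claim.
\end{proof}

\end{document}
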